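# Perfect simulation of weakly repulsive point processes from noisy observations in near-linear average time

Claude

*Autonomous unpublished manuscript*

SUMMARY

A repulsive pairwise interaction point process is observed after thinning, displacement, censoring and the addition of Poisson 'ghost' points. Lund and Thönnes showed that the posterior can be sampled exactly in almost surely finite time. We give a recursive rejection sampler and bound its cost on average over data from the model. Suppose that the interaction is weak and decays exponentially, that the displacement density has two-sided Gaussian bounds, and that the window is regular and no smaller than the displacement scale. Then the average time is linear in the size of the problem, up to logarithmic factors. Neither the permitted strength of interaction nor the constants depend on the detection probability, the displacement scale or the ghost intensity, which may be zero. For positive ghost intensity we also bound the number of recursive calls under an explicit condition, for arbitrary windows and displacement densities.

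Some key words: Average-case complexity; Bayesian inference; Bernoulli factory; Noise; Perfect simulation; Point process.

## 1. INTRODUCTION

A map of trees made from an aerial photograph omits some trees, misplaces the others and shows trees where none stands. Lund & Rudemo (2000) derived the likelihood of such data. Lund & Thönnes (2000; 2004) sampled the posterior of the true pattern, together with its matching to the observations, by dominated coupling from the past. Their main theorem says that the algorithm terminates almost surely and is exact, but gives no bound on the running time. Their dominating process attaches about $\beta p/\alpha$ points to each observation, where $\beta$ is the prior activity, $p$ the detection probability and $\alpha$ the ghost intensity. It therefore grows as the data become cleaner, and is undefined at $\alpha=0$.

Much is now known about sampling the prior; see Huber (2012) and Guo & Jerrum (2021). For repulsion of finite range, Anand et al. (2023) obtain exact samples in near-linear time under strong spatial mixing, which Göbel et al. (2026) establish up to a spectral threshold. These theorems do not cover the posterior. Its points exclude one another at any distance when they are matched to the same observation, and its activity has no bound that is uniform in the data or the noise. General exact samplers for discrete systems (Anand & Jerrum, 2022; Liu et al., 2025; 2026) also require bounds that hold at every site, whereas a large data set contains arbitrarily dense spots. We know of no earlier polynomial bound for exact sampling of this posterior.

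Our main result, Theorem 2, gives such a bound uniformly in the noise. It assumes an interaction that decays exponentially on a scale $R$, with $\beta R^d$ below a small constant, Gaussian bounds on the displacement density, and a regular window $A\subset\mathbb R^d$ at least as wide as the displacement scale. The sampler is then exact for every data set of positive likelihood. On data from the model it makes at most $2\beta|A|$ recursive calls on average and takes near-linear average time. Theorem 1 bounds the calls of a simpler version under an explicit condition, which holds for the logistic prior in Figure 3 of Lund & Thönnes (2000). For the prior alone, the results cited above allow stronger interaction than ours.

The method rests on a cancellation. The expected number of rejection trials needed to place a group of observations is inversely proportional to the likelihood of the data, so the likelihood cancels when we average over the data. We arrange the recursion so that this happens at every level.

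Several ingredients are borrowed. The telescoping of partition functions follows Weitz (2006) and Michelen & Perkins (2023), and lazy recursive sampling follows Anand & Jerrum (2022). Liu et al. (2025) use rejection sampling inside a recursion, while He et al. (2022) and Anand et al. (2023) use Bernoulli factories inside exact samplers. The separate treatment of rare dense regions is familiar from random formulas (Galanis et al., 2021). That a posterior sample can stand in for the truth when averaging over the data is known as the Nishimori identity (Zdeborová & Krzakala, 2016).

Section 2 describes the model and Section 3 the recursion. Section 4 analyses its simplest version, and Section 5 removes the dependence on the noise. Section 6 gives an example and shows that the worst case over the data is NP-hard.

## 2. THE POSTERIOR MODEL

### 2·1 *The prior and the degradation*

Let $A\subset\mathbb R^d$ be a bounded Borel set of volume $|A|>0$, and write $n(x)$ for the cardinality of $x$. The true pattern $X\subset A$ has density proportional to
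$$\beta^{n(x)}\prod_{i<j}H(x_i-x_j)$$
with respect to a unit rate Poisson process, where $H$ is even and measurable with values in $[0,1]$. Hard cores are allowed. Put $G=1-H$ and $C=\int G$. Throughout we assume $\beta C<1$.

Each point is retained with probability $p\in(0,1]$, displaced by an independent vector with density $k$, and censored if it leaves $A$. Adding a Poisson process of ghosts on $A$, of intensity $\alpha\ge0$, gives the data $Y$. We write
$$l(\eta)=1-p\int_Ak(y-\eta)\,dy,\qquad W=\alpha+\beta p,\qquad m=(\alpha+\beta)|A|.$$
Thus $l(\eta)$ is the probability that a point at $\eta$ is unobserved, and $m$ measures the size of the problem. Distances $|u|$ are in the maximum norm, and $B(x,r)$ is the closed ball, a cube of volume $(2r)^d$.

### 2·2 *The posterior density*

For a finite diffuse measure $\nu$ define a measure $\Lambda_\nu$ on finite sets by
$$\int F\,d\Lambda_\nu=\sum_{n\ge0}\frac1{n!}\int F(\{z_1,\dots,z_n\})\,\nu(dz_1)\cdots\nu(dz_n).$$
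We identify a measure with its Lebesgue density. For $F\ge0$ the definition gives
$$\int\sum_{T\subset S}F(T,S\setminus T)\,\Lambda_\nu(dS)=\iint F(T,S)\,\Lambda_\nu(dT)\,\Lambda_\nu(dS).\tag{1}$$

The *state* $x_y$ of an observation $y$ is the true point that caused it, or the symbol $\partial$ if $y$ is a ghost. Let $x_0$ be the set of unmatched true points, and put
$$w_y(dx)=\alpha\,\delta_\partial(dx)+\beta p\,k(y-x)1_A(x)\,dx.$$
By the marking theorem, the joint law of the data, the states and $x_0$ is proportional to
$$\Big(\prod_{\rm pairs}H\Big)\,\Lambda_{\beta l}(dx_0)\prod_{y\in Y}w_y(dx_y)\,\Lambda_1(dY).\tag{2}$$
The first product runs over all pairs of true points; we set $H=1$ whenever $\partial$ is involved. Conditioning (2) on $Y$ gives the posterior of Lund & Thönnes (2000).

### 2·3 *Weighted posteriors*

The recursion passes through a larger family of distributions. A *label* is a point in one of two copies of $A$. A *free* label $z$ at $y$ has measure $w_z=w_y$ and bound $W_z=W$. A *fixed* label $z$ at $x$ has $w_z=\beta\delta_x$ and $W_z=\beta$.

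An *instance* $I=(S,h,P)$ consists of a finite set $S$ of labels, a weight function $h$ with values in $[0,1]$, and a finite list $P$ of points of $A$, called *pins*. The weight $h(z,x)$ is defined for every possible label $z$, and for $z=0$, which stands for the unmatched points. For free labels we require
$$h(z,\partial)=1,\qquad h(z,\eta)\ge\prod_{x\in P}H(\eta-x)\quad(\eta\in A).$$
The pins serve only to record this bound. The instance defines a distribution $\pi_I$ of states and unmatched points, with normalizing constant
$$Z(I)=Z(S,h)=\int\Big(\prod_{\rm pairs}H\Big)\prod_{\eta\in x_0}h(0,\eta)\,\Lambda_{\beta l}(dx_0)\prod_{z\in S}h(z,x_z)\,w_z(dx_z).$$
The posterior corresponds to $(Y,1,\emptyset)$, and the likelihood is proportional to $Z(Y,1)$.

Let $I-T$ be $I$ without the labels in $T$. Let $I^\xi$ be $I$ with all weights multiplied by $H(\cdot-\xi)$ and with $\xi$ added to the pins, and put $I^\partial=I$. Then $Z$ is increasing in $h$, and
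$$Z(I)=\int h(z,x)\,Z\{(I-z)^x\}\,w_z(dx)\le W_z\,Z(I-z).\tag{3}$$
The measure being integrated, divided by $Z(I)$, is the law of $x_z$ under $\pi_I$. The unmatched points have intensity $\beta l(\eta)h(0,\eta)Z(I^\eta)/Z(I)\le\beta$.

## 3. RECURSIVE REJECTION SAMPLING

### 3·1 *Drawing the states of labels*

We construct two procedures which call each other, always with fresh randomness and on instances with $Z>0$. The *test* $\mathrm{Test}(I,\xi)$ succeeds with probability $Z(I^\xi)/Z(I)$. The procedure $\mathrm{Draw}(I,T)$ samples the states of $T=\{z_1,\dots,z_M\}\subset S$ under $\pi_I$.

A *proposal* for a free label at $y$ is $\partial$ with probability $\alpha/W$, and otherwise $y-V$, where $V$ has density $k$. For a fixed label it is the label's location. Draw repeats the following trial until one is accepted. Starting from $I_1=I-T$, for $i=1,\dots,M$:

1. Generate a proposal $x_i$ for $z_i$. Reject if it lies outside $A\cup\{\partial\}$.
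2. Reject with probability $1-h(z_i,x_i)\prod_{j<i}H(x_i-x_j)$.
3. If $x_i\ne\partial$, reject unless $\mathrm{Test}(I_i,x_i)$ succeeds. Put $I_{i+1}=I_i^{x_i}$.

If the tests are correct, their probabilities multiply to $Z(I_{M+1})/Z(I-T)$. The accepted states then have the required law, and
$$\operatorname{pr}(\text{a trial is accepted})=\frac{Z(I)}{Z(I-T)\prod_{z\in T}W_z}.\tag{4}$$
Given the proposals, the $i$th test of a trial is called with probability at most $Z(I_i)/Z(I-T)$. So for any $f\ge0$, Wald's identity and (4) bound the sum of $f$ over the tests that Draw calls directly:
$$Z(I)\,E\sum f\le\sum_{i=1}^M\int_{x_i\in A}Z(I_i)f(I_i,x_i)\prod_{j\le i}w_{z_j}(dx_j)\prod_{j>i}W_{z_j}.\tag{5}$$
No partition function appears in a denominator. This is the cancellation mentioned in Section 1.

### 3·2 *The test*

$\mathrm{Test}(I,\xi)$ first adds $\xi$ to the pins. It then introduces the factor $H(\cdot-\xi)$ in steps, and stops as soon as one step fails.

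Order all possible labels by their distance from $\xi$, breaking ties by a fixed rule. Let $J_z$ be the instance in which the weights of all labels preceding $z$ have been multiplied by $H(\cdot-\xi)$. Its weight function depends on $h$, $\xi$ and $z$, but not on $S$. For each $z\in S$ in turn, the *label step* fails with probability $E_{J_z}G(x_z-\xi)$. For a fixed label this is a single coin toss. For free labels we give one method in Section 4 and another in Section 5.

The *Poisson step* comes last. For $0\le u\le1$, let $J_u$ be the instance in which all label weights have been multiplied by $H(\cdot-\xi)$, and $h(0,\cdot)$ by $1-uG(\cdot-\xi)$. Generate a Poisson process of candidates $(u,\eta)\in[0,1]\times A$ with intensity $\beta l(\eta)h(0,\eta)G(\eta-\xi)$. Call $\mathrm{Test}(J_u,\eta)$ for the candidates in order of $u$. The step fails as soon as one of these tests succeeds.

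LEMMA 1. *Suppose that the label steps call tests only on instances with fewer labels, and that they terminate and are correct whenever those tests do and are. Then Test terminates almost surely and is correct. It reaches the label $z$ with probability $Z(J_z)/Z(I)$, and time $u$ of the Poisson step with probability $Z(J_u)/Z(I)$.*

*Proof* We use induction on $n(S)$, so the label steps are correct. The step at $z$ is passed with probability $E_{J_z}H(x_z-\xi)$, which is the ratio of the partition functions after and before it. These ratios telescope.

If the Poisson step is reached, then $Z(J_u)>0$ for every $u$, because the configurations without unmatched points have positive weight. Differentiating the series for $Z$ gives
$$\frac{d}{du}\log Z(J_u)=-\int_A\beta l(\eta)h(0,\eta)G(\eta-\xi)\frac{Z(J_u^\eta)}{Z(J_u)}\,d\eta.\tag{6}$$
If the recursive tests are correct, the integral is the rate of successful candidates, and the stated probabilities follow.

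The calls generated through Poisson steps alone are dominated by a branching process of mean $\beta C<1$, so Test terminates. Replace generation $t$ of these calls by exact coins. The resulting procedure is correct, by induction on $t$, and differs from Test with probability at most $(\beta C)^t$. Let $t\to\infty$. This is the local correctness argument of Huber (2017). □

### 3·3 *The perfect simulation algorithm*

The sampler starts from $I=(Y,1,\emptyset)$ and has two stages.

1. Go through $Y$ in lexicographic order. For each $y$ obtain $x_y$ from $\mathrm{Draw}(I,\{y\})$. Delete the label if $x_y=\partial$, and otherwise replace it by a fixed label at $x_y$.
2. Let $h_u$ equal 1 on labels, with $h_u(0,\cdot)=1-u$. Go through a Poisson process of points $(u,\eta)\in[0,1]\times A$, of intensity $\beta l(\eta)$, in order of $u$. If $\mathrm{Test}\{(S,h_u,\emptyset),\eta\}$ succeeds, record $\eta$ as an unmatched point and add it to $S$ as a fixed label.

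The second stage is a sequential thinning of the kind used by Hofer-Temmel & Houdebert (2019).

From now on $\nu$ denotes a measure on labels with density at most 1 on each copy of $A$. For a function $f(S,h,P,\xi)\ge0$ put
$$\langle f\rangle=\int Z(S,h)f(S,h,P,\xi)\,\Lambda_\nu(dS),\qquad\mathcal Z(\nu,h)=\langle1\rangle,$$
where the integrand is zero when $Z=0$. Note that $\mathcal Z$ is increasing in both arguments.

LEMMA 2. *Assume the hypothesis of Lemma 1.*

1. *If $Z(Y,1)>0$, the sampler terminates almost surely and returns an exact posterior sample.*
2. *Suppose that $\langle f\rangle\le L\mathcal Z(\nu,h)$ for all $\nu$, $h$ and $\xi$ when $P$ is empty. If $Y$ comes from the model, the expected sum of $f$ over the outermost tests is at most $L\beta|A|$. Outside these tests, the first stage makes at most $W|A|$ proposals on average.*

*Proof* 1. The first stage samples the states by successive conditioning. In the second stage, the calculation (6) shows that no point is accepted between $u$ and $u'$ with probability $Z(S,h_{u'})/Z(S,h_u)$. A point is accepted at $(u,\eta)$ at rate $l(\eta)Z(S\cup\{\eta\},h_u)/Z(S,h_u)$. Given the labels $S_1$ left by the first stage, the set $x$ accepted by time $u$ therefore has law
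$$Z(S_1\cup x,h_u)\,\Lambda_{ul}(dx)/Z(S_1,h_0).\tag{7}$$
At $u=1$ this is the conditional law of the unmatched points.

2. By part 1, the data and the sample have the joint law (2). Let $A_y$ be the set of points of $A$ that precede $y$. Let $\nu_y$ have density $1_{A\setminus A_y}$ on free labels and density $p\int_{A_y}k(y'-x)\,dy'$ on fixed labels. Integrating out the observations in $A_y$ shows that the total mass of (2) is $e^{\alpha|A_y|}\mathcal Z(\nu_y,1)$.

Let $S_y$ be the set of other labels present when $y$ is treated. The same integration and (1) give, for $F\ge0$,
$$E\sum_{y\in Y}F(y,S_y)=\int_A\frac{dy}{\mathcal Z(\nu_y,1)}\int Z(S\cup\{y\},1)F(y,S)\,\Lambda_{\nu_y}(dS).$$
With (4) this bounds the number of proposals. With (5) it bounds the contribution of the first stage by
$$L\beta p\int_A\int_Ak(y-\eta)\,d\eta\,dy=L\beta\int_A(1-l).$$

By (2) and (7), the labels at time $u$ of the second stage have law proportional to $Z(S,h_u)\Lambda_\nu(dS)$, where $\nu$ has density $1-l+ul$ on fixed labels and zero on free labels. That stage contributes at most $L\beta\int_Al$. □

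## 4. PERFECT SIMULATION UNDER AN EXPLICIT CONDITION

Suppose that $\alpha>0$, and consider the step for a free label $z$ at $y$. Generate independent proposals up to the first $\partial$, and mark each proposal $x$ as a *hit* with probability $G(x-\xi)$. If there is no hit, the step is passed. Otherwise use the proposals as successive trials of $\mathrm{Draw}(J_z,\{z\})$, stopping at the first acceptance or after the last hit. The step fails if a hit is accepted.

Since $\partial$ is always accepted, the outcome is the same as if Draw had been run to completion. The step therefore satisfies the hypothesis of Lemma 1. Apart from its recursive calls and the Poisson step, a test is one pass through the labels. It needs no numerical integration.

Let $g=k*G$, and define
$$b=\beta C+\beta p\int_{\mathbb R^d}\frac{\beta p\,g(v)\{1-g(v)\}}{\alpha+\beta p\,g(v)}\,dv.\tag{8}$$

THEOREM 1. *Let $\alpha>0$ and $b<1$. For all data of positive likelihood, the sampler with these label steps terminates almost surely and is exact. If the data come from the model, the expected total number of tests is at most $\beta|A|/(1-b)$.*

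*Proof* Exactness follows from Lemma 2. A hit occurs before the first $\partial$ with probability $\rho(y-\xi)$, where $\rho=\beta pg/(\alpha+\beta pg)$. A proposal $\eta$ is tested only if it is a hit or is followed by one. Given $\eta$ and the earlier trials, this has probability $G(\eta-\xi)+H(\eta-\xi)\rho(y-\xi)$.

By Lemma 1 and (4), $Z(I)$ times the intensity in $\eta$ of the calls $\mathrm{Test}(J_z-z,\eta)$ is therefore at most
$$Z(J_z-z)\,\beta p\,k(y-\eta)\{G(\eta-\xi)+H(\eta-\xi)\rho(y-\xi)\}.$$
For the calls $\mathrm{Test}(J_u,\eta)$ the corresponding bound is $Z(J_u)\beta l(\eta)G(\eta-\xi)$.

Let $N_t$ be the expected number of tests in the first $t$ generations, and suppose that $\langle N_t\rangle\le L_t\mathcal Z$ for all $\nu,h,P,\xi$. Apply (1) with $T=\{z\}$. The weights of $J_z$ and $J_u$ are at most $h$ and do not depend on $S$. Hence $\langle N_{t+1}\rangle\le(1+b'L_t)\mathcal Z$, where
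$$b'=\beta\int_AG(\eta-\xi)\Big\{l(\eta)+p\int_Ak(y-\eta)\,dy\Big\}d\eta+\beta p\int_A\rho(y-\xi)\int_Ak(y-\eta)H(\eta-\xi)\,d\eta\,dy.$$
The expression in braces is 1, and the last inner integral is at most $1-g(y-\xi)$. So $b'\le b$. Starting from $L_0=0$, we may take $L_t\le1/(1-b)$ for all $t$. Monotone convergence and Lemma 2 complete the proof. □

## 5. OPTIMIZING THE ALGORITHM

### 5·1 *Assumptions*

For Gaussian displacements, (8) diverges as $\alpha\to0$. The reason is that only the ghost state allows us to ignore a distant observation. We now replace it by a geometric argument.

Assume that there are $R,\sigma>0$ and $\Gamma\ge1$ such that
$$G(u)\le\Gamma e^{-|u|/R},\tag{9}$$
$$\Gamma^{-1}e^{-\Gamma|u|^2/\sigma^2}\le\sigma^dk(u)\le\Gamma e^{-|u|^2/(\Gamma\sigma^2)},\tag{10}$$
$$\sigma\le\operatorname{diam}A,\qquad|A\cap B(y,r)|\ge r^d/\Gamma\quad(y\in A,\ 0<r\le\operatorname{diam}A).\tag{11}$$
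Condition (9) holds for the Poisson, Strauss, hard-core and logistic priors. Condition (10) holds for $N(\mu,\Sigma)$, with $\sigma^2$ the largest eigenvalue of $\Sigma$ and $\Gamma$ depending only on $d$, the condition number of $\Sigma$ and $|\mu|/\sigma$. The volume bound in (11) holds for cubes and balls of any size.

Below, $K$ denotes positive constants that depend only on $d$ and $\Gamma$ and may change from line to line. For example, $C\le KR^d$.

### 5·2 *A lower bound on the acceptance probability*

Put
$$\varepsilon=\frac1{\Gamma\sqrt{32}},\qquad s(D)=\frac{D^2}{32\Gamma\sigma^2},\qquad a(D)=\frac{\varepsilon^d}{4e\Gamma^2}\,e^{-s(D)}<\frac12.$$

LEMMA 3. *Assume (9)–(11). There is $\theta_0=\theta_0(d,\Gamma)>0$ such that the following holds whenever $\beta\le\theta=\theta_0R^{-d}$. Let $z$ be a free label of an instance $J$, at distance $D$ from $\xi\in A$. Suppose that $\alpha>\beta p$, or that*
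$$B(\xi,r)\text{ contains at most }2^{d+1}\theta r^d\text{ labels and pins, for every }r\ge\max(D,\sigma).\tag{12}$$
*Then $Z(J)\ge a(D)\,W\,Z(J-z)$.*

*Proof* We may assume $Z(J-z)>0$. If $\alpha>\beta p$, the ghost state alone gives $Z(J)\ge\frac12WZ(J-z)$. So let $\alpha\le\beta p$, and use induction on the number of labels.

Let $y$ be the location of $z$, and put $\bar D=\max(D,\sigma)$ and $Q=A\cap B(y,\varepsilon\bar D)$. By (11), $|Q|\ge(\varepsilon\bar D)^d/\Gamma$. By (10), $k(y-\eta)\ge\Gamma^{-1}\sigma^{-d}e^{-1-s(D)}$ on $Q$. Moreover,
$$h(z,\eta)\frac{Z\{(J-z)^\eta\}}{Z(J-z)}\ge1-E_{J-z}\sum_xG(\eta-x),$$
where $x$ runs over the pins, the states of the other labels and the unmatched points. By (3) and $\beta p\ge W/2$, it suffices to prove
$$E_{J-z}\sum_x\int_QG(\eta-x)\,d\eta\le|Q|/2.\tag{13}$$

The unmatched points contribute at most $\beta C|Q|$. By (12), at most $K\theta\bar D^d$ labels and pins lie within $8\bar D$ of $\xi$, and each contributes at most $C$.

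Now consider a label or pin at distance $D'>8\bar D$ from $\xi$. We have $Q\subset B(\xi,2\bar D)\subset B(\xi,D'/4)$. If its point $x$ is within $D'/2$ of its location, then $x$ is at least $D'/4$ from $Q$, and the contribution is at most $\Gamma|Q|e^{-D'/(4R)}$. Only a free label can be displaced further, and then it contributes at most $C$. This label satisfies (12) in $J-z$. By the induction hypothesis, (3) and (10), such a displacement has probability at most
$$\frac1{a(D')}\int_{|u|>D'/2}k(u)\,du\le Ke^{s(D')}e^{-4s(D')}.$$

For a smooth function $f$ decreasing to zero, (12) gives
$$\sum_{D'>8\bar D}f(D')\le2^{d+1}\theta\int_0^\infty r^d\{-f'(r)\}\,dr.$$
The distant labels and pins thus contribute at most $K\theta R^d|Q|+K\theta\sigma^dC$. Since $\sigma^d\le\bar D^d\le K|Q|$ and $\beta\le\theta$, the left side of (13) is at most $K\theta_0|Q|$, with $K$ independent of $\theta_0$. Choose $\theta_0$ small enough. □

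### 5·3 *The modified label steps*

We use the following result of Huber (2016). Let $\lambda>1$ and $0<\delta<1$, and suppose that a coin has unknown success probability $t$ with $\lambda t\le1-\delta$. Then a coin with probability $\lambda t$ can be simulated with at most $9.5\lambda/\delta$ tosses on average.

LEMMA 4. *Let $0<a\le1/2$. From a coin with unknown probability $t\ge a$, a coin with probability $a/(2t)$ can be simulated with at most $52/a^2$ tosses on average.*

*Proof* Put $\tau=1-a/2$, so that $(1-t)/\tau\le1-a/2$. By Huber's result, a coin with probability $(1-t)/\tau$ costs at most $26/a$ tosses on average. Draw $N$ with $\operatorname{pr}(N=n)=(1-\tau)\tau^n$ for $n\ge0$, and toss $N$ such coins. All succeed with probability $(1-\tau)\sum_n(1-t)^n=a/(2t)$, and $EN\le2/a$. □

*The block step.* This step is made only if $\alpha\le\beta p$. Call a radius $r\in\{\sigma,2\sigma,4\sigma,\dots\}$ *crowded* if $B(\xi,r)$ contains at least $\theta r^d$ labels or at least $\theta r^d$ pins, where $\xi$ counts as a pin. Let $r^*$ be the largest crowded radius, and let the *block* $T$ be the set of labels in $B(\xi,r^*)$. If no radius is crowded, $T$ is empty.

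If $T$ is nonempty, run $\mathrm{Draw}(I,T)$ and pass with probability $\prod_{z\in T}H(x_z-\xi)$. This performs the label steps of $T$ jointly. Every free label outside $T$ satisfies (12), because for $r\ge\max(D,\sigma)$ there is an uncrowded radius in $[r,2r]$.

*The remaining free labels.* Let $z$ be such a label, at $y$, and put $D=|y-\xi|$ and $J=J_z$. Let $\chi$ be the probability density proportional to $e^{-|v|/R}$, and define
$$\varphi(D)=\Gamma^2\sigma^{-d}e^{-8s(D)}\int e^{-|v|/R}dv,\qquad q_1=\Gamma e^{-D/(2R)},\qquad q_2=\frac{2\varphi(D)}{a(D)},\qquad q=q_1+q_2.$$
Call $\eta\in A$ *near* if $|\eta-y|\le D/2$, and *far* otherwise. By (9) and (10),
$$G(\eta-\xi)\le q_1\quad(\eta\text{ near}),\qquad k(y-\eta)G(\eta-\xi)\le\varphi(D)\chi(\eta-\xi)\quad(\eta\text{ far}).$$

If $q\ge1$, obtain $x$ from $\mathrm{Draw}(J,\{z\})$ and fail with probability $G(x-\xi)$. Otherwise choose one of three branches.

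1. With probability $q_1$, obtain $x$ from $\mathrm{Draw}(J,\{z\})$. If $x$ is near, fail with probability $G(x-\xi)/q_1$.
2. With probability $q_2$, propose $\eta$ with density $\chi(\eta-\xi)$. If $\eta$ is far, retain it with probability
$$\frac{\beta p}{W}\,\frac{h(z,\eta)k(y-\eta)G(\eta-\xi)}{\varphi(D)\chi(\eta-\xi)}.$$
If it is retained, run $\mathrm{Test}(J-z,\eta)$, and apply Lemma 4 with $a=a(D)$ to single trials of $\mathrm{Draw}(J,\{z\})$. Fail if both succeed.
3. With probability $1-q$, do nothing.

The step is passed unless a failure has been declared.

By (4), a trial is accepted with probability $t=Z(J)/\{WZ(J-z)\}$, and $t\ge a(D)$ by Lemma 3. Lemma 4 therefore applies. Multiplying the probabilities, we find that failure through the second branch has probability
$$\int_{\rm far}\beta p\,k(y-\eta)h(z,\eta)\frac{Z\{(J-z)^\eta\}}{Z(J)}G(\eta-\xi)\,d\eta=E_J\{G(x_z-\xi);\ x_z\text{ far}\}.$$
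The first branch supplies the near part of this expectation. Hence the hypothesis of Lemma 1 holds.

To measure the cost of this step put $\psi(D)=q_1+q_2\{1+52/a(D)^2\}$. The second term is at most $K(R/\sigma)^de^{-5s(D)}$, so
$$\int\psi(|v|)\,dv\le KR^d.\tag{14}$$
All tests called by the step have the form $\mathrm{Test}(J-z,\eta)$. We claim that
$$Z(I)\,E(\text{number of proposals})\le W\psi(D)\,Z(J-z),\tag{15}$$
$$Z(I)\,E(\text{number of tests with }\eta\in\cdot\,)\le Z(J-z)\,\mu_z(\cdot),\tag{16}$$
where the measure $\mu_z$ does not depend on $S$ and has mass at most $\beta p\,\psi(D)$.

Indeed, the step is reached with probability $Z(J)/Z(I)$. For the complete runs of Draw, apply (4) and (5). For the second branch, use $Z(J)\le WZ(J-z)$ and Lemma 4. Each proposal in that branch leads to a test at $\eta$ with density at most $(\beta p/W)\chi(\eta-\xi)$ or $(\beta p/W)k(y-\eta)$.

### 5·4 *The average cost*

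Pins accumulate along the recursion and may themselves cause crowding. However, a block step removes all labels from its cube, so no region is cleared twice along a branch. The next proof sets the volume cleared against the number of pins.

LEMMA 5. *Assume (9)–(11). There is $c_0=c_0(d,\Gamma)>0$ such that the following holds if $\beta R^d\le c_0$. Let $\omega$ be the expected cost of a test without its recursive calls, and $F$ its expected cost with them. If*
$$\langle\omega\rangle\le Le^{n(P)/2}\mathcal Z(\nu,h)$$
*for all $\nu,h,P,\xi$, then $\langle F\rangle\le2L\mathcal Z(\nu,h)$ when $P$ is empty.*

*Proof* Let $U$ be a finite union of cubes $B(x,r)$, each containing at least $\theta r^d$ pins of $P$. By the Vitali lemma, there is a disjoint subfamily whose triples cover $U$. Hence $|U|\le6^dn(P)/\theta$. With $\kappa=\theta/(2\cdot6^d)$ we obtain
$$\Phi=\exp\{n(P)-\kappa|U|\}\ge e^{n(P)/2}.$$
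Let $F_t$ be the expected cost of the first $t$ generations. We prove by induction on $t$ that
$$\langle F_t\rangle\le2L\,\Phi\,\mathcal Z(\nu,h)\tag{17}$$
for all $h,P,\xi$, all such $U$, and all $\nu$ that vanish on labels located in $U$.

The case $t=0$ is trivial. The test itself contributes at most half the right side of (17). We bound the contributions of its calls as multiples of that right side. In every call the weights are at most $h$, so $\mathcal Z$ does not increase.

*Single labels and the Poisson step.* These calls have one more pin, and we keep $\nu$ and $U$, so $\Phi$ is multiplied by $e$. By (1), (14), (16) and Lemma 1, the multiple is at most
$$e\Big\{\beta p\int\psi(|v|)\,dv+\beta C\Big\}\le K\beta R^d.$$

*Blocks for which $r^*$ is crowded by pins.* Then $r^*$ is the largest radius crowded by pins, which does not depend on $S$. Let $B$ be the corresponding cube and $v=|B\setminus U|$. Since $\alpha\le\beta p$, the integral of $W_z\,\nu(dz)$ over labels in $B$ is at most $3\beta v$.

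Factorize $\Lambda_\nu$ into its parts inside and outside $B$, and apply (5) to $T=S\cap B$. For the resulting calls use (17) with $U\cup B$ and with $\nu$ restricted to the complement of $B$. This is allowed because $\xi$ is a pin in each of them. If $n(T)=M$, they have at most $M$ new pins, so $\Phi$ is multiplied by at most $e^{M-\kappa v}$. Provided $3e\beta\le\kappa/2$, the multiple is at most
$$\sum_{M\ge1}\frac{(3\beta v)^M}{M!}\,Me^{M-\kappa v}=3e\beta v\,e^{(3e\beta-\kappa)v}\le\frac{6\beta}{\kappa}.$$

*Other blocks.* Now $M=n(T)\ge\theta(r^*)^d$, so $T$ lies in the cube about $\xi$ of volume $2^dM/\theta$. Bound the cost by the sum over all nonempty $T\subset S$ with this property. Apply (5), (1) and (17), keeping $\nu$ and $U$. The multiple is at most
$$\sum_{M\ge1}\frac1{M!}\Big(\frac{3\cdot2^d\beta M}{\theta}\Big)^MMe^M\le\sum_{M\ge1}M\Big(\frac{3\cdot2^de^2\beta}{\theta}\Big)^M.$$

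All three bounds tend to zero with $\beta R^d$. Choose $c_0\le\min(1,\theta_0)$ so that their sum is at most $1/2$ and $\beta C<1$. This proves (17). Take $P$ and $U$ empty and let $t\to\infty$. □

We measure time by charging one unit for real arithmetic and elementary functions, for evaluating $H$, $k$ or $1_A$, and for sampling from $k$ or a uniform distribution.

THEOREM 2. *There are constants $c_0,K>0$ depending only on $d$ and $\Gamma$, and an exponent $d'$ depending only on $d$, with the following property. Assume (9)–(11) and $\beta R^d\le c_0$. Let $p\in(0,1]$ and $\alpha\ge0$ be arbitrary, and use the label steps of Section 5·3.*

1. *For all data of positive likelihood, the sampler terminates almost surely and returns an exact sample of the true pattern and the matching.*
2. *If the data come from the model, the expected total number of tests is at most $2\beta|A|$.*
3. *If the data come from the model, the expected time is at most $K(1+m)\log^{d'}(2+m)$, where $m=(\alpha+\beta)|A|$.*

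*Proof* Part 1 follows from Lemma 2 and Section 5·3. For part 2 take $\omega=L=1$ in Lemma 5 and apply Lemma 2.

The Appendix shows that, after decreasing $c_0$, the time satisfies the hypothesis of Lemma 5 with $L=K(1+\alpha R^d)\log^{d'}(2+m)$. It also bounds the time spent outside the tests by the expression in part 3. Since $\beta R^d\le1$, we have $(1+\alpha R^d)\beta|A|\le m$, and part 3 follows from Lemma 2. □

## 6. RESULTS AND DISCUSSION

### 6·1 *The forestry example*

Let $F_\rho(r)=1/\{1+e^{\phi(r-\rho)}\}$ and let $\|\cdot\|$ be the Euclidean norm. Figure 3 of Lund & Thönnes (2000) uses $G(u)=F_7(\|u\|)$ with $\phi=0.314$, $\beta|A|=225$, $|A|=164314.8$, $p=0.941$ and $\alpha=0.0002745$. The displacement is normal with mean $\mu$ and covariance eigenvalues below $2.04$.

Project the centred displacement onto the direction of $v$, and call the result $V$. Then $g(v+\mu)\le EF_7(\|v\|-V)$. The integrand is concave and increasing in $e^{\phi V}$, so Jensen's inequality gives $g(v+\mu)\le F_{7.33}(\|v\|)$.

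Since $\int g=C$, we may write (8) as
$$b=\beta(1-p)C+\beta p\int\frac{Wg}{\alpha+\beta pg}.$$
We also have
$$\frac{WF_\rho}{\alpha+\beta pF_\rho}=F_{\rho+\phi^{-1}\log(W/\alpha)},\qquad\int F_\rho(\|v\|)\,dv\le\pi\Big(\rho^2+\frac{\pi^2}{3\phi^2}\Big).$$
These give $b<0.83$. By Theorem 1, data from this model require fewer than 1400 tests on average.

### 6·2 *The worst case*

The average over the data cannot be replaced by a maximum, however small $\beta$ is.

PROPOSITION 1. *Fix a planar hard-core prior with rational $\beta>0$ and rational core distance $R$. Let $p=1$, let $k$ be the $N(0,\sigma^2I)$ density and let $A$ be a square. Unless NP = RP, no randomized Turing machine samples the posterior set of matched observations to within total variation $1/10$, for all rational data and all rational $\alpha,\sigma>0$, in time polynomial in $|A|$ and the input length.*

*Proof* Finding a maximum independent set is NP-hard for unit disk graphs given with their centres (Clark et al., 1990). Take the $n$ centres of a connected such graph as the data. Scale them so that adjacent centres are closer than $R-2\delta$ and the others further apart than $R+2\delta$, for some $\delta>0$ of polynomial bit length. Place them in a square of side $O(n)$, at least $\delta$ from its boundary.

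Put $\lambda=\beta/\alpha=2^{n+4}$. Choose $\sigma$, of polynomial bit length, so that $\beta\int_Al\le\log2$, and so that the probability that one of $n$ displacements exceeds $\delta$ is at most $\lambda^{-n-1}$.

Divide (2) by $\alpha^n$. A matched set of size $j$ then has weight between $\lambda^j/2$ and $2\lambda^j$ if it is independent, and at most $2/\lambda$ otherwise. If $j^*$ is the size of a maximum independent set, all sets that are not maximum independent sets have total weight at most $2^{n+1}\lambda^{j^*-1}=\lambda^{j^*}/8$. So the matched set is a maximum independent set with probability at least $4/5$. □

### 6·3 *Discussion*

Under the assumptions of Theorem 2, no level of noise makes the posterior hard to sample on average. This includes the case $p=1$, $\alpha=0$, in which every observation must be matched, and displacements large enough that each observation competes with arbitrarily many others.

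The restriction to weak interaction is real. The theorem of Lund & Thönnes holds for every $\beta$, whereas our constant $c_0$ is small and we have not computed it. Their most strongly repulsive prior has $\beta C\approx3.1$ and is covered by neither of our theorems. The cost bounds, unlike exactness, also assume that the model is correctly specified. We do not know whether a bound uniform in the noise holds under the sole condition $\beta C<1$.

## APPENDIX: IMPLEMENTATION OF THE OPTIMIZED ALGORITHM

### *The work within a test*

Store the labels in a dynamic range tree (Willard & Lueker, 1985). It supports insertion, deletion, and counting or indexing the labels in an axis-parallel box, in worst-case polylogarithmic time. Each pin records the factor it contributed, so $h$ can be evaluated in time $O\{1+n(P)\}$. Changes are undone when a call returns.

Radii with $\theta r^d\le1$ are crowded, because $\xi$ is a pin. Radii with $\theta r^d>n(S)+n(P)+1$ are not. Only logarithmically many radii therefore need inspection.

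A label outside the block needs attention only with probability $\min(1,q)$. This includes fixed labels, since $G\le q_1$ at their locations. The levels $2^{-i}$ of $\max(q_1,q_2)$, for $0\le i\le\log_2\{2+n(S)\}$, divide space into logarithmically many cubical shells with explicit radii. In each shell preselect labels by geometric jumps, with a common probability that bounds $\min(1,q)$. Then thin and sort them. At most $K+K\sum_zq$ labels are preselected on average.

The Poisson candidates are obtained by thinning a process of intensity $\beta\Gamma e^{-|\eta-\xi|/R}$, whose mass is at most $K$. A coin with probability $l(\eta)$ is obtained by simulating the degradation of one point. Huber's algorithm uses constant work per toss.

Put $\ell(n)=\log^{d'}(2+n)$ for a suitable $d'$. Apart from its recursive calls, a test thus takes expected time at most
$$K\{1+n(P)\}^2\,\ell\{n(S)\}\,(1+EN).$$
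Here $N$ counts the preselected labels and the proposals, with each proposal in a block of size $M$ counted $M$ times.

### *Averaging the work*

We use the elementary inequalities
$$\ell(n+M)\le KM\ell(n)\quad(M\ge1),\qquad\ell(n)\le K\ell(m)\{1+n/(1+m)\}.$$
By (1) and (3), $\langle n(S)\rangle\le2m\mathcal Z$, and so $\langle\ell\{n(S)\}\rangle\le K\ell(m)\mathcal Z$.

We next bound $\langle\ell\{n(S)\}EN\rangle$ in units of $K\ell(m)\mathcal Z$. By (1), (3), (14) and (15), preselections and single-label proposals contribute at most $1+(\alpha+\beta)R^d$.

For a block $T$ of size $M$, equation (4) bounds $Z(I)$ times its expected contribution to $N$ by $M^2Z(I-T)\prod_{z\in T}W_z$. Sum over blocks as in Lemma 5. The two kinds of block contribute at most
$$\sum_{M\ge1}M^3\frac{(3\beta|B|)^M}{M!}\le Ke^{3e\beta|B|}\qquad\text{and}\qquad\sum_{M\ge1}M^3\Big(\frac{3\cdot2^de\beta}{\theta}\Big)^M.$$
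Since $|B|\le2^d\{n(P)+1\}/\theta$, both are at most $Ke^{n(P)/4}$ when $c_0$ is small. Hence
$$\langle\omega\rangle\le K(1+\alpha R^d)\,\ell(m)\,e^{n(P)/2}\,\mathcal Z(\nu,h),$$
as required.

Outside the tests, the first stage makes at most $W|A|$ proposals on average, by Lemma 2. The second generates its candidates in a bounding cube, of volume at most $\Gamma|A|$. The two stages make $O\{n(X')+n(Y)\}$ tree operations, where $X'$ is the output. The pair $(X',Y)$ has the law of $(X,Y)$, and $X$ is dominated by a Poisson process of intensity $\beta$. So this count has second moment $O\{(1+m)^2\}$, and the operations take expected time at most $K(1+m)\ell(m)$.
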